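# The calibration staircase: finite-size limits of calibration in high-dimensional linear classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic classifier should be both *accurate* and *calibrated*. For Gaussian inputs and probit labels, Clarté, Loureiro, Krzakala and Zdeborová showed that the Bayes-optimal classifier is both when the sample size and the dimension $d$ grow proportionally. We determine how fast an arbitrary learning rule can become calibrated in this model, at any positive noise level. There are thresholds $L_0<L_1<\cdots$, rising from the Bayes error to $1/2$, such that the least calibration error compatible with a test error in $(L_{k-1},L_k)$ has order exactly $d^{-k/2}$. The same holds, with other thresholds, for the square and logistic losses. Thus a classifier that beats chance can be calibrated at any polynomial rate, but no faster, and each gain in the exponent costs a fixed amount of accuracy. For asymptotically Bayes-optimal rules we also compute the optimal constant in closed form.

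## 1 Introduction

The user of a probabilistic classifier receives one trained model and needs to know whether its probabilities can be trusted. The usual requirement is calibration: among the inputs that receive confidence $p$, a fraction $p$ should have a positive label. This can fail badly when the number of samples is comparable to the dimension [2].

Clarté, Loureiro, Krzakala and Zdeborová [1] studied this question exactly for probit data. They proved that the Bayesian classifier is asymptotically calibrated with respect to the teacher that generated the data. They also observed that a better calibrated logistic classifier can have a larger conditional variance relative to the Bayesian confidence, and they asked for a model-agnostic method that is optimal in both respects.

In the limit $d\to\infty$, the Bayesian classifier is perfect on both counts, so any improvement must concern the rate of convergence. We ask: a) How well calibrated can a classifier be if it reproduces the Bayesian confidence? b) Can it be better calibrated if it does not, and at what price?

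Lower bounds for estimation do not answer these questions. The constant prediction $1/2$ is exactly calibrated and estimates nothing. More generally, a classifier chooses its own level sets, and it can choose them so that its errors cancel. We determine exactly how much cancellation is possible.

**Main contributions –**

- We prove that the optimal calibration error is $\Theta(d^{-k/2})$ whenever the permitted loss lies between consecutive thresholds $L_{k-1}$ and $L_k$. The lower bound covers every learning rule, including rules that know the model and have unlimited computation.
- We characterise the thresholds by a scalar problem and show that they are all distinct. For the test error, they are given by weighted $L^1$ polynomial approximation and approach $1/2$ at an explicit geometric rate.
- We compute the sharp constant in the $d^{-1/2}$ rate for asymptotically Bayes-optimal rules.
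- We deduce that no method has both vanishing conditional variance and calibration error $o(d^{-1/2})$, although classifiers that beat chance can have either property.

**Related work –** **Calibration in high dimensions:** Overconfidence of logistic regression was analysed in [2], and the analysis of [1] was extended to random features in [3]. Li and Sur [4] gave a data-driven recalibration that is asymptotically calibrated and optimal among functions of a given linear score. These works, which are the closest to ours, describe the limit of the calibration error. They do not give its optimal rate.

**Rates and trade-offs:** Sun, Song and Hero [5] bound calibration and sharpness for binning. Li and Yang [6] obtain minimax rates for the excess square loss of recalibration, and note that their lower bounds do not transfer to calibration error. Minimax lower bounds for multicalibration appear in [7], and online trade-offs between calibration and regret in [8]. Here the model is fixed and known, and the obstruction comes from requiring accuracy.

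**Methods:** Our construction applies Neyman orthogonality, in the higher-order form of [9], to the level sets of a classifier. The lower bound uses a classical sublevel-set estimate [10]. The scalar problem is a constrained information design problem [11], which we treat with the usual sign-change argument of $L^1$ approximation. The constant is computed by Talagrand's cavity method for overlap fluctuations [12]; see [13] for its use in another inference model.

**Notation –** $\Phi$ and $\phi$ are the standard normal distribution function and density, and $Z\sim\mathcal N(0,1)$. Constants $C$ do not depend on $d$. We write $o_P(1)$ for a term that tends to zero in probability.

## 2 Setting

**The data model –** We use the model of [1], with the factor $1/d$ moved from the inputs to the weights. The data $\mathcal D=\{(x_i,y_i)\}_{i\le n}$, with $y_i\in\{-1,1\}$, are independent given $w_\star$ and follow

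$$f_\star(x):=\mathbb P(y=1\mid x,w_\star)=\Phi(w_\star^\top x/\tau),\qquad x\sim\mathcal N(0,I_d),\qquad w_\star\sim\mathcal N(0,I_d/d).$$

Throughout, $\tau>0$ is fixed and $n/d\to\alpha\in(0,\infty)$. Put $I(z)=\phi(z)^2/(\Phi(z)\Phi(-z))$. The Bayesian overlap $q\in(0,1)$ is the unique solution of

$$\frac qV=\frac{\alpha}{s^2}\,\mathbb E\,I(\beta Z),\qquad V=1-q,\qquad s^2=V+\tau^2,\qquad \beta=\frac{\sqrt q}{s}.\tag{1}$$

For a unit vector $u$, Gaussian conditioning gives

$$\mathbb E_x\big[\Phi(w^\top x/\tau)\mid u^\top x=z\big]=\Phi(b(w)z),\qquad b(w)=\frac{u^\top w}{\sqrt{\tau^2+\|w\|^2-(u^\top w)^2}}.\tag{2}$$

We call $b(w_\star)$ the *slope* along $u$.

**Considered classifiers –** A *rule* is any measurable map from $\mathcal D$ to a classifier $f:\mathbb R^d\to[0,1]$. An independent random seed may be included in $\mathcal D$. The Bayesian classifier is $\hat f_{\rm bo}(x)=\mathbb E[f_\star(x)\mid\mathcal D]$.

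We write $\mathcal L(f)$ for the test loss given $(\mathcal D,w_\star)$, and allow three losses. In each case, $H(p)$ is the least expected loss on a label that is positive with probability $p$.

- The $0/1$ error of the label $\hat y$ obtained by thresholding $f$ at $1/2$ has $H(p)=\min(p,1-p)$.
- The square loss $(f-\mathbf 1(y=1))^2$ has $H(p)=p(1-p)$.
- The logistic (cross-entropy) loss has $H(p)=-p\log p-(1-p)\log(1-p)$.

**Uncertainty and calibration –** With $\Delta_p$ as in [1], define

$$\Delta_p(f)=p-\mathbb E_x[f_\star(x)\mid f(x)=p],\qquad {\rm CE}_r(f)=\big(\mathbb E_x|\Delta_{f(x)}(f)|^r\big)^{1/r},\quad r=1,2.$$

Here $\mathbb E_x$ averages only over the test input. So ${\rm CE}_1\le{\rm CE}_2$ are random variables that describe the trained classifier under the actual teacher, and ${\rm CE}_1$ is the usual expected calibration error. A plain $\mathbb E$ averages over everything.

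## 3 Technical theorems

The Bayesian confidence is asymptotically $\Phi(\beta Z)$, where $Z$ is the normalised Bayesian score. Its sensitivities to the slope are

$$e_j(z)=\partial_\beta^{\,j}\Phi(\beta z)=z^j\Phi^{(j)}(\beta z),\qquad j\ge1.$$

Each $e_j$ is $\phi(\beta z)$ times an odd polynomial of degree $2j-1$. Hence

$$\mathcal E_k:={\rm span}(e_1,\dots,e_k)=\{zP(z^2)\phi(\beta z):\deg P<k\},\qquad\mathcal E_0=\{0\}.$$

A *signal* is a random vector $S$ defined jointly with $Z$. It is *$k$-orthogonal* if $\mathbb E[e(Z)\mid S]=0$ for all $e\in\mathcal E_k$. This property passes to functions of $S$. Define the thresholds

$$L_k=\inf\{\mathbb E H(p_S):S\text{ is $k$-orthogonal}\},\qquad p_S=\mathbb E[\Phi(\beta Z)\mid S].\tag{3}$$

In particular, $L_0=\mathbb EH(\Phi(\beta Z))$ is the asymptotic Bayes loss. Our first result turns an orthogonal signal into a classifier.

> **Algorithm 1 (Orthogonal binning).**
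>
> *Input:* a unit vector $u$, a slope estimate $\hat b$, and a finite partition $(A_i)$ of $\mathbb R$ into sets of positive measure.
>
> 1. Rescale the cells: $A_i(\hat b)=\sqrt{(1+\beta^2)/(1+\hat b^2)}\;A_i$.
> 2. Compute $p_i(\hat b)=\mathbb E[\Phi(\hat bZ)\mid Z\in A_i(\hat b)]$.
>
> *Return:* $f(x)=p_i(\hat b)$ when $u^\top x\in A_i(\hat b)$.

**Lemma 3.1.** *Let $k\ge1$, and suppose that the index of the cell $A_i$ containing $Z$ is $(k-1)$-orthogonal. Then for every $u$, $\hat b$ and $w_\star$, Algorithm 1 satisfies*

$${\rm CE}_2(f)\le C_k\,|b(w_\star)-\hat b|^k.$$

The slope can be estimated to within $d^{-1/2}$. Our main theorem says that no rule improves on the resulting rates.

**Theorem 3.2 (The staircase).** *Fix one of the three losses and an integer $k\ge1$.*

1. *If a sequence of rules has $\mathbb E\,{\rm CE}_1(f)=o(d^{-k/2})$ along some sequence of dimensions, then $\liminf\mathbb E\mathcal L(f)\ge L_k$ along that sequence.*
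2. *For every $L>L_{k-1}$, there is a sequence of rules with $\limsup\mathbb E\mathcal L(f)<L$ and $\mathbb E\,{\rm CE}_2(f)^2=O(d^{-k})$.*

*Consequently, for $L_{k-1}<L<L_k$ and $r=1,2$,*

$$\inf\{\mathbb E\,{\rm CE}_r(f):\mathbb E\mathcal L(f)\le L\}=\Theta(d^{-k/2}).$$

The next theorem shows that every step occurs, and locates the steps for the test error.

**Theorem 3.3 (The thresholds).** *For each of the three losses, $L_k$ increases strictly to $H(1/2)$. For the $0/1$ error,*

$$L_k=\frac12-\min_{\deg P<k}\mathbb E\Big|\Phi(\beta Z)-\frac12-ZP(Z^2)\phi(\beta Z)\Big|.\tag{4}$$

*In this case, with $z_*=\sqrt{2\log2/(1+\beta^2)}$ and $\rho=q/(1+\tau^2)$,*

$$L_1=L_0+\mathbb E\big[|2\Phi(\beta Z)-1|\,\mathbf 1(|Z|<z_*)\big],\qquad \lim_{k\to\infty}\Big(\frac12-L_k\Big)^{1/k}=\frac{\rho}{2-\rho}.\tag{5}$$

Our last theorem gives the exact constant at the Bayes-optimal end of the staircase. Define

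$$J=\alpha\,\mathbb E[(\beta Z)^2I(\beta Z)],\qquad\mu=\frac1q+\frac1{s^2},\qquad\chi=\frac1{2q}\Big(\frac Vq+\frac{2V}{s^2}-1\Big),$$

$$R=1+\frac V2(1-\beta^2)-\frac{V^2\mu J}{2q},\qquad v=\frac{V^2\mu^2}{R}-\frac{\chi}{1-\chi J}.\tag{6}$$

The proof shows that both denominators in $v$ are nonzero.

**Theorem 3.4 (The optimal constant).** *Every sequence of rules with $\mathbb E(f(x)-\hat f_{\rm bo}(x))^2\to0$ satisfies*

$$\liminf_{d\to\infty}d\;\mathbb E\,{\rm CE}_2(f)^2\ \ge\ c_\star:=\frac{v\,\beta^2}{2\pi(1+2\beta^2)^{3/2}}.$$

*Let $\hat w$ be the posterior mean and $\hat V$ the trace of the posterior covariance. The rule $f(x)=\Phi\big(\hat w^\top x/\sqrt{\tau^2+\hat V}\big)$ satisfies the hypothesis and has $d\,\mathbb E\,{\rm CE}_2(f)^2\to c_\star$.*

Theorems 3.2 and 3.3 then imply $c_\star>0$. Appendix A derives $v$, and Appendix B proves the four statements.

## 4 Results for finite-size calibration

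### 4.1 Calibration versus test error

The second step of the staircase is reached by a classifier with two values. Take the cells

$$A_+=(-z_*,0)\cup(z_*,\infty),\qquad A_-=\mathbb R\setminus A_+.$$

If the true slope exceeds its estimate, positive labels are more frequent than expected on $(z_*,\infty)$ and less frequent on $(-z_*,0)$. The choice of $z_*$ makes these effects cancel to first order, leaving a calibration error $O(1/d)$.

This classifier reverses the Bayesian label on the least certain inputs, and its test error tends to $L_1$. By Theorem 3.2, every rule with calibration error $o(d^{-1/2})$ must lose at least as much accuracy.

The cost is large. For the running example of [1], $\alpha=10$ and $\tau=0.5$, approximate evaluation of (1) and (4) gives the following values, which no proof uses.

| Permitted test error | Optimal calibration error |
|---|---|
| between $0.173$ and $0.338$ | $\Theta(d^{-1/2})$ |
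| between $0.338$ and $0.415$ | $\Theta(d^{-1})$ |
| above $0.415$ | $O(d^{-3/2})$ |

In the same example $v\approx0.27$. The least root mean square calibration error of an asymptotically Bayes-optimal rule is therefore about $0.084/\sqrt d$.

Since $L_k\to1/2$, no rule that beats chance by a fixed margin has superpolynomially small calibration error. By (5), the best exponent grows only logarithmically as this margin shrinks.

### 4.2 Calibration versus conditional variance

The second criterion in [1] is the variance of $\hat f_{\rm bo}$ given $f$. For the square loss,

$$\mathbb E\mathcal L(f)-\mathbb E\mathcal L(\hat f_{\rm bo})=\mathbb E(f-\hat f_{\rm bo})^2=\mathbb E\tilde\Delta_{f(x)}^2+\mathbb E\,{\rm Var}_x(\hat f_{\rm bo}\mid f),$$

where $\tilde\Delta_p=\mathbb E[\Delta_p\mid\mathcal D]$ is the calibration with respect to Bayes. Jensen's inequality gives $\mathbb E\tilde\Delta^2_{f(x)}\le\mathbb E\,{\rm CE}_1(f)$. With the square-loss thresholds, we obtain

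$$\mathbb E\,{\rm CE}_1(f)=o(d^{-k/2})\quad\Longrightarrow\quad\liminf\mathbb E\,{\rm Var}_x(\hat f_{\rm bo}\mid f)\ge L_k-L_0>0.$$

At the level of rates, the two criteria conflict for every method, whether or not it knows the model.

### 4.3 Recalibrating logistic regression

Fast calibration does not require access to the posterior. Lemma 3.1 applies to any direction $u$, including that of regularised logistic regression. By (2), the test error $\varepsilon$ of ${\rm sign}(u^\top x)$ satisfies $b(w_\star)=\cot(\pi\varepsilon)$, and $|b(w_\star)|\le\|w_\star\|/\tau$. Estimating $\varepsilon$ on $n'$ validation samples therefore gives calibration error of order $(n')^{-k/2}$ in probability. The reference partition can be built for any $\beta>0$, so this rate needs no knowledge of $\tau$ or of the prior.

## 5 Discussion

The calibration theorem of [1] can be strengthened to the rate $d^{-1/2}$ at no asymptotic cost in accuracy, with optimal constant $\sqrt{c_\star}$. Every faster rate has a fixed cost, given by (3).

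Three questions remain open. We do not determine the rate exactly at $L=L_k$. The lower bound uses smoothness of the likelihood and does not cover $\tau=0$. Finally, the lower bound of Theorem 3.4 applies to $\hat f_{\rm bo}$ and to the message passing predictor of [1], but we prove attainment only for the rule built from the posterior mean and variance.

## Appendix A. Cavity derivation of the slope fluctuations

### A.1 Concentration of the posterior

Write $\langle\cdot\rangle$ for the average over independent posterior samples $w,w_1,w_2,\dots$, and $\nu=\mathbb E\langle\cdot\rangle$. Given $\mathcal D$, the teacher is itself a posterior sample (the Nishimori identity).

The posterior density is proportional to $e^{-U}$, where

$$U(w)=\frac d2\|w\|^2-\sum_i\log\Phi(y_iw^\top x_i/\tau).$$

Let $X$ be the input matrix, so that $\|X\|_{\rm op}^2/d$ has bounded moments. Since $-1<(\log\Phi)''<0$,

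$$dI_d\preceq\nabla^2U\preceq(d+\|X\|_{\rm op}^2/\tau^2)I_d.\tag{7}$$

The lower bound implies the Poincaré inequality and Gaussian concentration [15], also for several replicas:

$${\rm Var}_{\langle\cdot\rangle}F\le\frac1d\langle\|\nabla F\|^2\rangle,\qquad\langle|F-\langle F\rangle|^r\rangle\le C_r\,{\rm Lip}(F)^rd^{-r/2}.\tag{8}$$

We use one result on exact asymptotics [14, Theorem 2]. If the replica-symmetric variational problem has a unique optimiser, then $|w_1^\top w_2|$ converges to it in probability. In this model the optimisers solve (1), which can be written as

$$\alpha=\frac{q(1+\tau^2/V)}{\mathbb EI(\beta Z)}.$$

The function $I$ is even, and it is log-concave because $(\log\Phi)''>-1$. It therefore decreases in $|z|$. The right side thus increases strictly from $0$ to $\infty$ as $q$ runs over $(0,1)$. So the solution is unique and $|w_1^\top w_2|\to q$.

Set $\hat w=\langle w\rangle$ and $u=\hat w/\|\hat w\|$, with an arbitrary unit vector if $\hat w=0$. For a test input we identify $Z$ with $u^\top x$. Define

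$$\delta_a=w_a-\hat w,\qquad\hat V=\langle\|\delta\|^2\rangle,\qquad\hat\beta=\|\hat w\|\big/\sqrt{\tau^2+\hat V},$$

$$\xi_a=\hat w^\top\delta_a,\qquad\eta_a=\|\delta_a\|^2-\hat V,\qquad\gamma_{aa'}=\delta_a^\top\delta_{a'}\ \ (a\ne a'),\qquad\zeta=\frac\xi q-\frac{\eta}{2s^2}.$$

We omit the index when there is only one replica.

**Lemma A.1.** *In every $L^r(\nu)$ with $r<\infty$, we have $\|\hat w\|^2\to q$ and $\hat V\to V$. In the same norms, $u^\top\delta$, $\xi$, $\eta$ and $\gamma_{12}$ are $O(d^{-1/2})$, and*

$$b(w)-\hat\beta=\beta\zeta+o(d^{-1/2}).$$

*Proof.* By (8), $\hat V\le1$. By Jensen's inequality, $\|\hat w\|$ has bounded moments. Apply (8) to $u^\top\delta$, to $\|\delta\|$, and to $\delta_1^\top\delta_2$ with $\delta_2$ fixed. This gives the fluctuation bounds.

Since $w_1^\top w_2=\|\hat w\|^2+\xi_1+\xi_2+\gamma_{12}$, we get $\|\hat w\|^2\to q$. Under $\nu$ the vector $w$ has the prior law, so $\langle\|w\|^2\rangle\to1$ and $\hat V\to V$. Finally,

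$$b(w)=\frac{\|\hat w\|+u^\top\delta}{\sqrt{\tau^2+\hat V+\eta-(u^\top\delta)^2}},\qquad|b(w)-\hat\beta|\le\frac{|u^\top\delta|}\tau+\frac{\|\hat w\|(|\eta|+(u^\top\delta)^2)}{2\tau^3}.$$

Taylor expansion of the first expression gives the last claim in probability. The second bounds all moments of $\sqrt d\,(b(w)-\hat\beta)$, which gives the claim in $L^r$. ∎

**Lemma A.2.** *For each $j\ge0$,*

$$\langle\tau^{-j}\Phi^{(j)}(w^\top x/\tau)\rangle-s^{-j}\Phi^{(j)}(\beta Z)\to0\quad\text{in }L^2.$$

*In particular, $\hat f_{\rm bo}(x)-\Phi(\beta Z)\to0$ in $L^2$.*

*Proof.* Let $G=\tau^{-j}\Phi^{(j)}(\cdot/\tau)$. Its convolution with $\mathcal N(0,V)$ is $\bar G=s^{-j}\Phi^{(j)}(\cdot/s)$. The mean square in question equals

$$\nu\Big[\mathbb E_x\prod_{a=1}^2\big(G(w_a^\top x)-\bar G(\sqrt q\,Z)\big)\Big].$$

The inner expectation is a bounded continuous function of the Gram matrix of $(u,w_1,w_2)$, which converges by Lemma A.1. At the limiting matrix, the fields $w_a^\top x$ are independent $\mathcal N(\sqrt qZ,V)$ variables given $Z$. The inner expectation is then zero. ∎

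The rest of this appendix proves the following.

**Proposition A.3.** *We have $R\neq0$, $1-\chi J\ne0$ and $d\,\nu[\zeta^2]\to v$.*

### A.2 Removing one sample

Put $\kappa=2\xi+\eta$. We test against three functions of four replicas:

$$\begin{aligned}
\psi_1&=(w_1-w_2)^\top(w_4-w_3)=\gamma_{14}-\gamma_{24}-\gamma_{13}+\gamma_{23},\\
\psi_2&=(w_1-w_2)^\top w_3=\xi_1-\xi_2+\gamma_{13}-\gamma_{23},\\
\psi_3&=\|w_1\|^2-\|w_2\|^2=\kappa_1-\kappa_2.
\end{aligned}$$

As functions of the replicas, they do not depend on the data, and they have posterior mean zero. Each $\gamma_{aa'}$ is orthogonal to functions of a single replica and to the $\gamma$ of any other pair.

By Lemma A.1, we may pass to a subsequence along which

$$d\nu[\gamma_{12}^2]\to A,\qquad d\nu[FG]\to\Sigma_{FG}\quad\text{for }F,G\in{\rm span}(\xi,\eta).$$

It suffices to show that $\Sigma_{\zeta\zeta}=v$ for every such subsequence.

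Let $\mathbf E$ denote expectation in the following scalar model. Draw $\omega\sim\mathcal N(0,q)$, and draw $y$ with probability $\mathcal Z_0=\Phi(y\omega/s)$. Given $(\omega,y)$, draw $z_1,\dots,z_4$ independently with density $\Phi(yz/\tau)\mathcal N(z\mid\omega,V)/\mathcal Z_0$. Write $\tilde z_a=z_a-\omega$ and $\Lambda_y(z)=\partial_z\log\Phi(yz/\tau)$.

**Lemma A.4.** *Let $\psi\in\{\psi_1,\psi_2,\psi_3\}$, and let $B=\Lambda_y(z_1)z_l$ with $l\in\{1,4\}$. Let $B_i$ be $B$ evaluated at $y=y_i$ and $z_a=w_a^\top x_i$. Then*

$$d\nu[\psi B_n]=\sum_a\frac{\mathbf E[B\omega\tilde z_a]}{qV}\,d\nu[\psi\xi_a]+\sum_a\frac{\mathbf E[B(\tilde z_a^2-V)]}{2V^2}\,d\nu[\psi\eta_a]+\sum_{a<a'}\frac{\mathbf E[B\tilde z_a\tilde z_{a'}]}{V^2}\,d\nu[\psi\gamma_{aa'}]+o(1).$$

*Proof.* **Step 1: Uniform integrability.** Let $W_i=1+\langle\|\nabla_zB_i\|^2\rangle$. We have $\|\nabla_zB\|\le C(1+|z_1|+|z_l|)$, and each $w_a^\top x_i$ has the law of $w_\star^\top x_i$. Hence $W_i$ has bounded moments. By (8), for all coefficients $c_i$,

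$${\rm Var}_{\langle\cdot\rangle}\Big(\sum_ic_iB_i\Big)\le\frac{\|X\|_{\rm op}^2}d\sum_ic_i^2W_i.$$

Take $c_i=\langle\psi B_i\rangle/W_i$. Since $\langle\psi\rangle=0$, Cauchy–Schwarz gives

$$\sum_i\frac{\langle\psi B_i\rangle^2}{W_i}\le\frac{\|X\|_{\rm op}^2}{d}\langle\psi^2\rangle.$$

The right side has mean $O(1/d)$. By exchangeability, $Y=d\langle\psi B_n\rangle$ satisfies $\mathbb E[Y^2/W_n]\le C$. Hölder's inequality then bounds $\mathbb E|Y|^{3/2}$, so $Y$ is uniformly integrable.

**Step 2: Integrating out the last sample.** A subscript $-$ refers to the posterior of the first $n-1$ samples, to which Lemmas A.1 and A.2 also apply. Set

$$\omega=\hat w_-^\top x_n,\qquad\mathcal Z=\langle\Phi(y_nw^\top x_n/\tau)\rangle_-,\qquad \mathcal Z_0=\Phi(y_n\omega/s).$$

Let $\Gamma$ be the Gram matrix of $(\hat w_-,w_1-\hat w_-,\dots,w_4-\hat w_-)$. Then $\langle\Gamma\rangle_-\to\Gamma_0={\rm diag}(q,V,V,V,V)$ in probability. Let $\mathcal G$ be the event that $\langle\Gamma\rangle_-$ lies in a fixed compact neighbourhood of $\Gamma_0$ consisting of positive definite matrices. Define

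$$\Theta=(\mathcal Z/\mathcal Z_0)^3\,\mathbf 1(|\omega|\le M)\,\mathbf 1(\mathcal G).$$

For fixed $M$, this factor is bounded, and $\Theta-\mathbf 1(|\omega|\le M)=o_P(1)$ by Lemma A.2. Since $\omega$ is tight, Step 1 gives $\mathbb E[Y(1-\Theta)]\to0$ when $d\to\infty$ and then $M\to\infty$.

Adding the last sample reweights the four replicas by $\mathcal Z^{-4}\prod_a\Phi(y_nw_a^\top x_n/\tau)$. Also, $\mathcal Z$ is the conditional probability of $y_n$ given $x_n$ and the other samples. The powers of $\mathcal Z$ therefore cancel, and

$$\mathbb E[Y\Theta]=d\,\mathbb E\big[\mathbf 1(\mathcal G)\langle\psi K_M(\Gamma)\rangle_-\big],$$

where

$$K_M(\Gamma)=\mathbb E_{(\omega,\tilde z)\sim\mathcal N(0,\Gamma)}\Big[\mathbf 1(|\omega|\le M)\sum_y\frac{B\prod_{a=1}^4\Phi(yz_a/\tau)}{\Phi(y\omega/s)^3}\Big].$$

The function $K_M$ is smooth on positive definite matrices, as one sees by differentiating the Gaussian density. It satisfies $|K_M(\Gamma)|\le C_M(1+\|\Gamma\|)$ everywhere. On $\mathcal G$, its first-order expansion at $\langle\Gamma\rangle_-$ thus has remainder at most $C_M\|\Gamma-\langle\Gamma\rangle_-\|^2$. The remainder contributes $O(d^{-1/2})$, and the constant term vanishes because $\langle\psi\rangle_-=0$.

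The nonzero entries of $\Gamma-\langle\Gamma\rangle_-$ are the variables $\xi_a,\eta_a,\gamma_{aa'}$ of the smaller system. At $\Gamma_0$, the logarithmic derivatives of the Gaussian density in these entries are

$$\frac{\omega\tilde z_a}{qV},\qquad\frac{\tilde z_a^2-V}{2V^2},\qquad\frac{\tilde z_a\tilde z_{a'}}{V^2}.$$

Letting $d\to\infty$ and then $M\to\infty$ proves the formula with $\nu_-$ on the right side.

**Step 3: Restoring the sample.** Repeat Step 2 with $Y=d\langle\psi_i\psi_j\rangle$, which is uniformly integrable by Lemma A.1, and with $B=1$. Now $K_M$ is bounded, and $K_M(\Gamma)\to\mathbb P(\sqrt q|Z|\le M)$ in probability. Thus $d\nu[\psi_i\psi_j]-d\nu_-[\psi_i\psi_j]\to0$.

The products $\psi_1^2,\psi_2^2,\psi_2\psi_3,\psi_3^2$ give the limits $4A$, $2\Sigma_{\xi\xi}+2A$, $2\Sigma_{\xi\kappa}$ and $2\Sigma_{\kappa\kappa}$. These determine all the second moments in the formula, so $\nu_-$ may be replaced by $\nu$. ∎

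### A.3 Evaluating the equations

Integrate by parts in $w_1$ with the vector field $\psi w_l$. When $l=1$, the additional term $d\langle\psi\rangle$ is zero. By exchangeability of the samples,

$$d\nu[\psi\,w_1^\top w_l]-n\,\nu[\psi B_n]=\nu[w_l^\top\nabla_{w_1}\psi].\tag{9}$$

To evaluate the coefficients of Lemma A.4, put

$$t=1/s^2,\qquad\lambda=1-Vt>0,\qquad c=V\mu-1,\qquad D=1-\chi J,$$

and note that $2\chi=\mu c+t\lambda$. Let $g=\partial_\omega\log\mathcal Z_0$, and let primes denote $\partial_\omega$. Direct differentiation gives

$$\mathbf E[g\mid\omega]=0,\qquad g'=-g^2-t\omega g,\qquad\partial_Vg=-\tfrac t2(g+\omega g').$$

By (1) and the definition of $J$,

$$\alpha\mathbf Eg^2=-\alpha\mathbf Eg'=q/V,\qquad\alpha\mathbf E[\omega^2g^2]=-\alpha\mathbf E[\omega^2g']=J.$$

Integration by parts in $\omega$ gives $\mathbf E[F'+gF-\omega F/q]=0$. Taking $F=\omega g^2$ and $F=g^3$ yields

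$$N:=\alpha\mathbf E[\omega g^3]=\frac qV-\Big(\frac1q+2t\Big)J,\qquad\alpha\mathbf Eg^4=-\frac12\Big(\frac1q+3t\Big)N.$$

Substituting the expression for $g'$, we obtain

$$\alpha\mathbf E[\omega gg']=\mu J-q/V,\qquad\alpha\mathbf E[g^2g']=\mu N/2,\qquad1-\alpha V^2\mathbf E[g'^2]=R.$$

Write $[F]=\mathbf E[F(z_1)\mid\omega,y]$. Then

$$[\Lambda_y]=g,\qquad[z]=\omega+Vg,\qquad[z\Lambda_y]=\omega g+V(g'+g^2)=\lambda\omega g.$$

The conditional covariances of $F(z_1)$ with $\tilde z_1$ and $\tilde z_1^2$ are $V\partial_\omega[F]$ and $2V^2\partial_V[F]$. Conditional independence of the replicas now gives the following coefficients, where $T=\mu J-q/V+V\mu N/2$.

| Coefficient | $l=4$ | $l=1$ |
|---|---|---|
| $\alpha\mathbf E[B\omega(\tilde z_1-\tilde z_2)]/(qV)$ | $\frac\alpha q\mathbf E[(\omega+Vg)\omega g']=\frac{cJ}q-1$ | $\frac\alpha q\mathbf E[\omega(\lambda\omega g)']=-\frac{\lambda J}q$ |
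| $\alpha\mathbf E[B(\tilde z_1^2-\tilde z_2^2)]/(2V^2)$ | $\alpha\mathbf E[(\omega+Vg)\partial_Vg]=-\frac{tcJ}2$ | $\alpha\mathbf E[\partial_V(\lambda\omega g)]=\frac{t\lambda J}2$ |
| $\alpha\mathbf E[B(\tilde z_1-\tilde z_2)\tilde z_3]/V^2$ | $\alpha\mathbf E[(\omega+Vg)gg']=T$ | $\alpha\mathbf E[g(\lambda\omega g)']=\lambda\mu J$ |

For $(\psi,l)=(\psi_1,4)$, equation (9) becomes $A-\alpha A\,\mathbf E[g'(1+Vg')]=V$. This is $AR=V^2$, so $R\ne0$.

For $(\psi_2,4)$, $(\psi_2,1)$, $(\psi_3,4)$ and $(\psi_3,1)$, it becomes respectively

$$\begin{aligned}
2\Sigma_{\xi\xi}-cJ\Sigma_{\xi\zeta}&=q+AT,&\qquad\Sigma_{\xi\kappa}+\lambda J\Sigma_{\xi\zeta}&=q+A\lambda\mu J,\\
2\Sigma_{\kappa\xi}-cJ\Sigma_{\kappa\zeta}&=2q,&\Sigma_{\kappa\kappa}+\lambda J\Sigma_{\kappa\zeta}&=2.
\end{aligned}$$

We have $\zeta=\mu\xi-t\kappa/2$. In each row, take $\mu/2$ times the first equation minus $t/2$ times the second. This gives

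$$D\Sigma_{\xi\zeta}=\frac12+\frac{A\mu}2(T-t\lambda J),\qquad D\Sigma_{\kappa\zeta}=\lambda.$$

In particular, $D\ne0$. Expanding the definitions shows that

$$T-t\lambda J=\frac32-\frac1V+\frac{tq}2+\frac Jq\Big(1-\frac V2\Big(\frac1q+3t\Big)\Big)=2D-\frac RV.$$

Hence $\Sigma_{\xi\zeta}=A\mu-c/(2D)$, and

$$\Sigma_{\zeta\zeta}=\mu\Sigma_{\xi\zeta}-\frac t2\Sigma_{\kappa\zeta}=A\mu^2-\frac\chi D=v.$$

This proves Proposition A.3. ∎

## Appendix B. Proof of theorems

### B.1 The lower bound in Theorem 3.2

The key step is that fast calibration forces orthogonality, whatever the form of the classifier.

**Lemma B.1.** *Let $j\ge1$, and suppose that $d^{j/2}{\rm CE}_1(f)=o_P(1)$. Then for every measurable $h:[0,1]\to[-1,1]$,*

$$\mathbb E_x[h(f(x))e_j(Z)]=o_P(1).$$

*Proof.* With the data fixed, define

$$F(w)=\mathbb E_x\big[h(f(x))\,(\Phi(w^\top x/\tau)-f(x))\big].$$

Conditioning on $f(x)$ shows that $|F(w_\star)|\le{\rm CE}_1(f)$. The $j$-th derivative of $F$ in the direction $u$ is

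$$F_j(w)=\tau^{-j}\,\mathbb E_x\big[h(f(x))Z^j\Phi^{(j)}(w^\top x/\tau)\big].$$

By Cauchy–Schwarz, its derivative in any unit direction is bounded by a constant. So $F_j$ concentrates under the posterior by (8), and Lemma A.2 gives

$$F_j(w_\star)=s^{-j}\,\mathbb E_x[h(f(x))e_j(Z)]+o_P(1).$$

It remains to prove that $F_j(w_\star)=o_P(1)$.

Recall the sublevel-set estimate: if $|G^{(j)}|\ge\theta$ on a bounded interval, then the subset where $|G|\le\epsilon$ has length $m\le C_j(\epsilon/\theta)^{1/j}$. Indeed, this subset contains $j+1$ points separated by at least $m/(2j)$. The divided difference of $G$ at these points has modulus at least $\theta/j!$ and at most $(j+1)\epsilon(2j/m)^j$.

Fix $\theta,\epsilon>0$ and consider

$$\mathcal B=\{w:\ |u^\top w|\le2,\ \ |F(w)|\le\epsilon d^{-j/2},\ \ |F_j(w)|\ge2\theta\}.$$

On any line parallel to $u$, divide the segment $|u^\top w|\le2$ into at most $C_\theta$ intervals on which $F_j$ oscillates by at most $\theta$. On each interval that meets $\mathcal B$, we have $|F_j|\ge\theta$. So $\mathcal B$ meets the line in a set of length at most $C_\theta\epsilon^{1/j}d^{-1/2}$.

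By (7), the conditional posterior density on this line is at most $(d+\|X\|_{\rm op}^2/\tau^2)^{1/2}$. To see this, bound $U$ above by a quadratic at its minimum on the line and integrate. Averaging over the lines and the data gives

$$\mathbb P(w_\star\in\mathcal B)\le C_\theta\,\epsilon^{1/j}.$$

The first two conditions defining $\mathcal B$ hold at $w_\star$ with probability tending to one. Therefore $\limsup\mathbb P(|F_j(w_\star)|\ge2\theta)\le C_\theta\epsilon^{1/j}$. Let $\epsilon\to0$. ∎

*Proof of Theorem 3.2(1).* Let $(x,y)$ be a test sample and $S=(f(x),\hat y)$. Pass to a subsequence that realises the lower limit of the loss and along which $(Z,S,y)$ converges in law.

By Lemma B.1 and bounded convergence, $\mathbb E[h(S)e_j(Z)]\to0$ for $1\le j\le k$ and bounded continuous $h$. Each $e_j$ is bounded and continuous, so the limiting signal is $k$-orthogonal.

We also have $\mathbb P(y=1\mid\mathcal D,x)=\hat f_{\rm bo}(x)$. By Lemma A.2, for bounded continuous $G$,

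$$\mathbb E\big[(\mathbf 1(y=1)-\Phi(\beta Z))\,G(Z,S)\big]\to0.$$

Thus $\mathbb P(y=1\mid S)=p_S$ in the limit. Each of the three losses is a nonnegative lower semicontinuous function of $(S,y)$. Hence $\liminf\mathbb E\mathcal L(f)\ge\mathbb EH(p_S)\ge L_k$. ∎

### B.2 The construction

*Proof of Lemma 3.1.* Orthogonality means that

$$\int_{A_i}z^{2l-1}e^{-(1+\beta^2)z^2/2}\,dz=0,\qquad1\le l\le k-1.$$

By a change of variables, the same equations hold with $(A_i(\hat b),\hat b)$ in place of $(A_i,\beta)$. Hence $Z^j\Phi^{(j)}(\hat bZ)$ has conditional mean zero on each rescaled cell for $1\le j\le k-1$.

Let $b=b(w_\star)$. By (2) and Taylor's formula, the calibration error on a cell is at most

$$\frac{\|\Phi^{(k)}\|_\infty}{k!}\,|b-\hat b|^k\;\mathbb E\big[|Z|^k\mid Z\in A_i(\hat b)\big].$$

Square this bound, average over the cells and apply Jensen's inequality. If several cells receive the same value, merging them can only decrease ${\rm CE}_2$. ∎

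*Proof of Theorem 3.2(2).* Choose a $(k-1)$-orthogonal signal with $\mathbb EH(p_S)<L$. Replace $S$ by a sufficiently fine finite rounding of $p_S$. This preserves orthogonality and, since $H$ is uniformly continuous, the strict inequality.

We now apply the Dvoretzky–Wald–Wolfowitz theorem [16]. On a nonatomic space, it replaces a randomised assignment to finitely many cells by a deterministic one, preserving the integrals of finitely many given integrable functions over each cell. Use the functions $1,\Phi(\beta\,\cdot),e_1,\dots,e_{k-1}$, and absorb null cells into the others. We obtain a $(k-1)$-orthogonal partition with

$$\sum_i\mathbb P(Z\in A_i)H(p_i(\beta))<L.$$

If $\hat\beta\le2\beta$, run Algorithm 1 with $u=\hat w/\|\hat w\|$ and $\hat b=\hat\beta$. Otherwise output the constant $1/2$, which is exactly calibrated by symmetry. Lemmas 3.1 and A.1 give $\mathbb E\,{\rm CE}_2(f)^2=O(d^{-k})$.

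The cell probabilities and the values $p_i(\hat b)\in(0,1)$ are continuous in $\hat b\in[0,2\beta]$. So the losses of this rule are uniformly bounded. On $\{\hat\beta\le2\beta\}$,

$$\mathcal L(f)=\sum_i\mathbb P_Z(Z\in A_i(\hat\beta))\,H(p_i(\hat\beta))+O(|b(w_\star)-\hat\beta|).$$

Since $\hat\beta\to\beta$ in probability, $\lim\mathbb E\mathcal L(f)<L$. ∎

The final assertion of Theorem 3.2 follows from part 2 and from part 1 applied to near-minimisers.

### B.3 Proof of Theorem 3.3

Write $e_0(z)=\Phi(\beta z)-1/2$.

**Lemma B.2.** *Every $r\in e_0+\mathcal E_k$ has at most $k$ positive zeros. Moreover, some $\tilde e\in\mathcal E_{k+1}$ satisfies $r\tilde e>0$ wherever $r\ne0$.*

*Proof.* The function $r$ is odd and tends to $1/2$ at $+\infty$. Its derivative is $\phi(\beta z)$ times a nonzero polynomial of degree at most $k$ in $z^2$. Since $r(0)=0$, Rolle's theorem gives the first claim. For the second, take $\tilde e(z)=z\phi(\beta z)\prod_i(z^2-z_i^2)$, where the $z_i$ are the positive points at which $r$ changes sign. ∎

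**The $0/1$ error.** Here $\mathbb EH(p_S)=1/2-\mathbb E|p_S-1/2|$. For a $k$-orthogonal $S$ and any $r\in e_0+\mathcal E_k$,

$$\mathbb E|p_S-1/2|=\mathbb E\big|\mathbb E[r(Z)\mid S]\big|\le\mathbb E|r(Z)|.\tag{10}$$

Let $r$ minimise the right side over this finite-dimensional affine space. It has finitely many zeros, so differentiation gives $\mathbb E[e(Z)\,{\rm sign}\,r(Z)]=0$ for all $e\in\mathcal E_k$. Also $\mathbb Ee(Z)=0$, since $e$ is odd. Therefore $S={\rm sign}\,r(Z)$ is $k$-orthogonal and attains equality in (10). This proves (4), and shows that $L_k<1/2$.

With $\tilde e$ from Lemma B.2, the derivative of $\mathbb E|r-\epsilon\tilde e|$ at $\epsilon=0$ is $-\mathbb E|\tilde e|<0$. Hence $L_{k+1}>L_k$.

For $k=1$, the minimiser has at most one positive zero. Orthogonality forces a sign change at the median of the weight $ze^{-(1+\beta^2)z^2/2}$ on $(0,\infty)$, which is $z_*$. Substituting this sign pattern in $1/2-L_1=\mathbb E[e_0(Z)\,{\rm sign}\,r(Z)]$ gives the first formula in (5).

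**The geometric rate.** Use $e_0(z)=\beta z\int_0^1\phi(\beta z\theta)\,d\theta$ and the new variable $t=(1+\beta^2)z^2/2$. Since $\rho=\beta^2/(1+\beta^2)$, formula (4) becomes

$$\frac12-L_k=\frac{\beta}{\pi(1+\beta^2)}\min_{\deg P<k}\int_0^\infty|G(t)-P(t)|e^{-t}dt,\qquad G(t)=\int_0^1e^{\rho(1-\theta^2)t}d\theta.$$

The generating function of the Laguerre polynomials $\mathsf L_j$ gives

$$G(t)=\sum_{j\ge0}(-1)^jc_j\mathsf L_j(2t),\qquad c_j=\int_0^1(1+a_\theta)a_\theta^j\,d\theta,\qquad a_\theta=\frac{\rho(1-\theta^2)}{2-\rho(1-\theta^2)}.$$

Thus $c_j^{1/j}\to\max_\theta a_\theta=\rho/(2-\rho)<1$.

For a lower bound, multiply $(G-P)e^{-t}$ by $\mathsf L_k(2t)e^{-t}$, which has modulus at most one [17, §7.21], and integrate. Orthogonality shows that the minimum is at least $c_k/2$.

For an upper bound, Cauchy–Schwarz and the three-term recurrence give

$$\int_0^\infty|\mathsf L_j(2t)|e^{-t}dt\le\Big(\int_0^\infty(1+t)^2\mathsf L_j(2t)^2e^{-2t}dt\Big)^{1/2}\le C(j+1).$$

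Truncating the series bounds the minimum by $C\sum_{j\ge k}(j+1)c_j$. Taking $k$-th roots proves the second formula in (5).

**The square and logistic losses.** By (10) and the rate just proved, $\mathbb E|p_S-1/2|\to0$ uniformly over $k$-orthogonal signals as $k\to\infty$. Uniform continuity of $H$ gives $L_k\to H(1/2)$. The binary signals constructed above show that $L_k<H(1/2)$ for every $k$.

The infimum in (3) is attained. Indeed, we may take $S=p_S\in[0,1]$. The laws of $(Z,S)$ are then tight, and $\mathbb EH(S)$ is weakly continuous. The constraints are

$$\mathbb E[(\Phi(\beta Z)-S)h(S)]=0,\qquad\mathbb E[e_j(Z)h(S)]=0\quad(1\le j\le k)$$

for all continuous $h$, and they are weakly closed.

Suppose now that $L_k=L_{k+1}$, and let $S=p_S$ attain $L_{k+1}$. Conditionally on $S$, project $\Phi(\beta Z)-S$ in $L^2$ onto $\mathcal E_k$. The residual is

$$Q=\Phi(\beta Z)-S-\sum_{j=1}^ka_j(S)e_j(Z),$$

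with measurable coefficients given by the pseudoinverse of the conditional Gram matrix. It has conditional mean zero, and $|Q|\le M(S):=1+\sum_j|a_j(S)|\,\|e_j\|_\infty$.

Draw a sign $\sigma$ with $\mathbb E[\sigma\mid Z,S]=Q/M(S)$. Given $S$, this sign is uniform and uncorrelated with every element of $\mathcal E_k$. So $(S,\sigma)$ is $k$-orthogonal, and

$$p_{(S,\sigma)}=S+\sigma\,\mathbb E[Q^2\mid S]/M(S).$$

Since $H$ is strictly concave and $S$ attains $L_k$, we must have $Q=0$ almost surely.

Thus, for almost every value $p$ of $S$, some $r\in e_0+\mathcal E_k$ satisfies $r(Z)=p-1/2$ conditionally almost surely. If $p\ne1/2$, Lemma B.2 gives $\tilde e\in\mathcal E_{k+1}$ with a constant nonzero sign under this conditional law. That contradicts $(k+1)$-orthogonality. Hence $S=1/2$ almost surely, which contradicts $L_{k+1}<H(1/2)$. ∎

### B.4 Proof of Theorem 3.4

Let $G_0=\beta Z\phi(\beta Z)$ and

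$$K=\mathbb EG_0^2=\frac{\beta^2}{2\pi(1+2\beta^2)^{3/2}},$$

so that $c_\star=Kv$. Norms of functions below are in $L^2$ of the test input.

**Lower bound.** For a function $G$ of the test input, put $F_G(w)=\mathbb E_x[G\,\Phi(w^\top x/\tau)]$. Cauchy–Schwarz gives $\|\nabla F_G\|\le\|G\|/\tau$. By (8),

$$d\,{\rm Var}_{\langle\cdot\rangle}F_G\le\|G\|^2/\tau^2.\tag{11}$$

The function $h(p)=\Phi^{-1}(p)\phi(\Phi^{-1}(p))$ extends continuously to $[0,1]$. Take $G=h(f(x))$. The hypothesis and Lemma A.2 give $\|G-G_0\|=o_P(1)$.

Since $G$ is a function of $f(x)$, we have $|F_G(w_\star)-\mathbb E_x[Gf]|\le\|G\|\,{\rm CE}_2(f)$. The quantity $\mathbb E_x[Gf]$ depends only on the data, so

$$\|G\|^2\;\mathbb E[{\rm CE}_2(f)^2\mid\mathcal D]\ge{\rm Var}_{\langle\cdot\rangle}F_G.$$

By (11) applied to $G-G_0$, replacing $G$ by $G_0$ changes $(d\,{\rm Var}_{\langle\cdot\rangle}F_G)^{1/2}$ by $o_P(1)$.

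By (2), $F_{G_0}(w)=\Psi(b(w))$, where $\Psi(b)=\mathbb E[G_0\Phi(bZ)]$. This function has bounded second derivative, and $\Psi'(\beta)=K/\beta$. Lemma A.1 therefore gives $F_{G_0}=\Psi(\hat\beta)+K\zeta+o(d^{-1/2})$ in $L^2(\nu)$. Combining these facts,

$$d\,\mathbb E[{\rm CE}_2(f)^2\mid\mathcal D]\ge K\,d\langle\zeta^2\rangle-o_P(1).$$

The left side is nonnegative, and $d\langle\zeta^2\rangle$ is uniformly integrable by Lemma A.1. We may thus take expectations, and Proposition A.3 gives the lower bound $Kv$.

**Attainment.** The stated rule is $f=\Phi(\hat\beta Z)$. It satisfies the hypothesis by Lemmas A.1 and A.2. By (2) and Jensen's inequality,

$${\rm CE}_2(f)^2\le\mathbb E_Z\big(\Phi(b(w_\star)Z)-\Phi(\hat\beta Z)\big)^2.$$

Taylor's formula and Lemma A.1 show that the right side has mean $K\nu[\zeta^2]+o(1/d)$. By Proposition A.3, this equals $(Kv+o(1))/d$, which matches the lower bound. ∎
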